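# A Sharp Threshold for Acceleration by Convex Multi-Step Inertia in Variational Inclusions with Variable Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much $N$-step inertia with convex weights can accelerate an inexact proximal method for a maximally monotone inclusion in a real Hilbert space. The steps satisfy a relative error criterion with tolerance $\sigma<1$, and their stepsizes vary in $[a,b]$ outside the control of the inertial rule. The rule only chooses the point, in the convex hull of the last $N+1$ iterates, from which the next step starts. Let $R$ be the initial distance to a solution. If $N\le b/a$, the optimal worst-case value of the smallest residual in $n\ge N$ steps has order $R/(a\sqrt{Nn})$, with constants depending only on $\sigma$. If $N>b/a$, it has order $R/(an)$, with constants depending only on $\sigma$ and $b/a$. Both orders are attained by explicit rules. We give applications to Tseng's method, the proximal contraction method, nonexpansive mappings, and the variational inclusion and null point problem.

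**Keywords:** variational inclusion; multi-step inertial iteration; hybrid proximal extragradient method; optimal convergence rate; lower bound

**MSC:** 47H05; 47H09; 47J25; 65K10

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $M:H\to2^H$ is maximally monotone. We study the variational inclusion

$$\text{find } x^*\in H \text{ such that } 0\in Mx^*. \tag{1}$$

A typical case is $M=A+B$, with $A$ maximally monotone and $B$ monotone and Lipschitz continuous. For this case, Tseng [1] introduced the step

$$y=(I+\lambda A)^{-1}(w-\lambda Bw),\qquad x=y-\lambda(By-Bw). \tag{2}$$

The proximal contraction method of Zhang and Wang [2], which goes back to He [3], moves in the same direction by a length computed during the step. Both methods, like the proximal point method, fit the hybrid proximal extragradient framework of Solodov and Svaiter [4]:

$$v\in My,\qquad x=w-tv,\qquad \|x-y\|\le\sigma\|w-y\|, \tag{3}$$

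where $t>0$ and $0\le\sigma<1$. We call $\|v\|$ the residual. When each step starts where the previous one ended and the stepsizes are bounded away from zero, the smallest residual in $n$ steps is $O(n^{-1/2})$ [5]. This order is sharp even for exact steps [6].

Inertia is a common attempt to do better. It originates with Polyak [7] and was brought to problem (1) by Alvarez and Attouch [8]. Its multi-step form starts the $n$-th step from

$$w_n=x_n+\sum_{i=1}^N\theta_{i,n}(x_{n-i+1}-x_{n-i}); \tag{4}$$

see [9–11]. In 2023, Wang, Li, Yao and Jiang [12] combined (4) with regularized versions of the methods in [1,2]. They proved strong convergence and compared $N=0,1,2,3$ numerically. Their theorems do not say what an additional inertial step gains.

The rate $O(1/n)$ is known for methods of other forms. Some retain an anchor, as in Halpern's iteration [13,14] and its extragradient and extra-proximal relatives [15,16]. In [17] the anchor moves by an update of its own. Others add correction terms [18,19]. For the framework of [4], regularization gives this rate up to a logarithm [20]. All these methods use information that (4) does not keep. For Anderson acceleration of affine contractions, Lerman and Zhang [21] recently found sharp memory thresholds for improving the linear convergence factor.

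Motivated by the comparison in [12], we ask for the best rate obtainable from (3) and (4), as a function of $N$. We take the weights in (4) to be convex, as in Mann's mean value method [22]. This keeps the iterates at least as close to every solution as the starting point. We allow all stepsize sequences in an interval $[a,b]$. For initial distance $R$ and $n\ge N$, we prove that the optimal worst-case value of the smallest residual in $n$ steps has order

$$\frac{R}{a\sqrt{Nn}}\quad\text{if } N\le \frac ba,\qquad\qquad \frac{R}{an}\quad\text{if } N>\frac ba. \tag{5}$$

The constants depend only on $\sigma$ in the first case, and on $\sigma$ and $b/a$ in the second. Thus $N$ inertial steps divide the iteration count by a factor of order $N$ until $N$ passes $b/a$, and then the exponent changes. In particular, for every $N\ge2$ there is a stepsize range on which convex $N$-step inertia has a better order than any convex $(N-1)$-step inertia. To our knowledge, neither this threshold nor the dependence on $N$ below it was known.

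Convex weights correspond to nonpositive $\theta_{i,n}$, whereas the experiments in [12] use small positive coefficients. We also show that coefficients of either sign with $\sum_i|\theta_{i,n}|\le\theta<1$ cannot improve the exponent $1/2$.

Section 2 contains definitions and two lemmas. Section 3 presents the algorithms and proves (5). Section 4 gives three applications, and Section 5 concludes.

## 2. Preliminaries

Write $J_t=(I+tM)^{-1}$ and $|Mp|=\inf\{\|u\|:u\in Mp\}$. Fix $\sigma\in[0,1)$ and put
$$c=(1-\sigma^2)/2 .$$

**Definition 1.** *A $\sigma$-step from $w$ with stepsize $t$ is a triple $(x,y,v)$ satisfying (3). Its output is $x$, and we always write $g=w-y$. The step is exact if $x=y=J_tw$.*

**Definition 2.** *Let $x_k=x_1$ for $k\le1$. In an $N$-step inertial run, $w_n$ is given by (4), and $(x_{n+1},y_n,v_n)$ is a $\sigma$-step from $w_n$ with stepsize $t_n$. A rule chooses $\theta_{1,n},\dots,\theta_{N,n}$ from the information available before the $n$-th step, including the earlier stepsizes. The rule is convex if*
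$$-1\le\theta_{1,n}\le\dots\le\theta_{N,n}\le0,$$
*that is, if (4) gives nonnegative weights to $x_{n-N},\dots,x_n$.*

A rule does not choose $t_n$, and it learns $t_n$ only after choosing $w_n$. By *$K$ plain steps from $p$* we mean $K$ steps, the first starting from $p$ and each later one from the preceding output.

**Lemma 1** ([23]). *For $t>0$, the resolvent $J_t$ is defined on $H$, is firmly nonexpansive, and has fixed point set $M^{-1}(0)$. If $Mp\neq\emptyset$, the infimum $|Mp|$ is attained. For every $p\in H$,*
$$|MJ_tp|\le\|p-J_tp\|/t\le|Mp|.$$
*The graph of $M$ is sequentially closed in the weak × strong topology.*

Parts (i) and (ii) of the next lemma are standard [4]. Part (iii) compares a step with an auxiliary step of the same size.

**Lemma 2.** *Let $(x,y,v)$ be a $\sigma$-step from $w$ with stepsize $t$.*

(i) *$(1-\sigma)\|g\|\le t\|v\|\le2\|g\|$ and $\|w-J_tw\|\le2\|g\|$.*

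(ii) *For every $p\in H$,*
$$\|x-p\|^2\le\|w-p\|^2-2t\langle v,y-p\rangle-2c\|g\|^2.$$

(iii) *Let $\bar v\in M\bar y$ and $\bar x=\bar w-t\bar v$. If $\|\bar w-\bar y\|\le r$ and $\|\bar x-\bar y\|\le r$, then*
$$\|x-\bar x\|^2\le\|w-\bar w\|^2-c\|g\|^2+5r^2/c.$$

**Proof.** Put $e=x-y$, so that $tv=g-e$ and $\|e\|\le\sigma\|g\|$. Since $y=J_t(w-e)$, we have $\|J_tw-y\|\le\|e\|$. These facts give (i). Part (ii) follows from
$$\|x-p\|^2-\|w-p\|^2=\|e\|^2-\|g\|^2-2t\langle v,y-p\rangle.$$
For (iii), put $\bar e=\bar x-\bar y$ and $\bar g=\bar w-\bar y$. By monotonicity,
$$\begin{aligned}\|x-\bar x\|^2-\|w-\bar w\|^2&=\|e-\bar e\|^2-\|g-\bar g\|^2-2t\langle v-\bar v,y-\bar y\rangle\\&\le-2c\|g\|^2+4r\|g\|+r^2.\end{aligned}$$
Now use $4r\|g\|\le c\|g\|^2+4r^2/c$ and $c\le1$. □

## 3. Main Results

Replacing $M$, $v$, $t$ by $aM$, $av$, $t/a$ reduces the interval $[a,b]$ to $[1,\Gamma]$, where $\Gamma=b/a$. We therefore make the following assumptions.

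**(A1)** $M$ is maximally monotone, $0\in Mx^*$, and $\|x_1-x^*\|\le R$.

**(A2)** Every step is a $\sigma$-step with stepsize $1\le t\le\Gamma$, where $\Gamma\in[1,\infty]$.

By Lemma 2(ii), a convex rule keeps all $x_n$ and $w_n$ within distance $R$ of $x^*$.

### 3.1. The Rate for Arbitrary Stepsize Ratios

The first algorithm works in blocks short enough to fit in the last $N+1$ iterates. Its Step 2 adapts the recursive regularization of Allen-Zhu [24], which Chen and Luo [25] used for minimax problems.

---

**Algorithm 1** Block inertial method ($N\ge5$)

**Initialization:** Let $K=2^m$ be the largest power of two with $5K\le N$. Set $p=x_1$.

**Iterative steps:** One block consists of the following.

**Step 1.** Make $K$ plain steps from $p$, with outputs $q_1,\dots,q_K$. Let $q$ be one of these outputs farthest from $p$.

**Step 2.** Set $p_0=u_0=p$. For $i=0,\dots,m$, put $\alpha_i=2^i/K$ and $z=p_i$, and repeat the following $2/\alpha_i$ times: make a step from $z$, with output $x$ and stepsize $t$, and replace $z$ by
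$$z^+=\frac{x+\alpha_itu_i}{1+\alpha_it}.$$
After these repetitions, set $p_{i+1}=z$ and $u_{i+1}=(u_i+p_{i+1})/2$.

**Step 3.** Make a step from $(p+q)/2$, take its output as the new $p$, and return to Step 1.

---

A block has $K+(4K-2)+1<N$ steps. Each starts from a convex combination of the iterate $p$ and earlier outputs of that block. Hence Algorithm 1 is a convex $N$-step rule. For a given block, put
$$d=\|q-p\|,\qquad D=\|p-J_Kp\|.$$

The next lemma is a discrete counterpart of the classical comparison between resolvents and semigroups [26].

**Lemma 3.** *Under (A1) and (A2), every block satisfies $D\le2d/(1-\sigma)$.*

**Proof.** Number the steps of Step 1 by $k=1,\dots,K$, and put $q_0=p$ and $d'=\frac{1+\sigma}{1-\sigma}d$. Lemma 2(i) gives
$$\|y_k-p\|\le d+\frac{\sigma}{1-\sigma}\|q_k-q_{k-1}\|\le d'.$$
We may assume $D>d'$. Let $\bar z=J_Kp$, so that $(p-\bar z)/K\in M\bar z$. By monotonicity,
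$$\langle v_k,y_k-\bar z\rangle\ge\frac1K\langle p-\bar z,y_k-\bar z\rangle\ge\frac{D(D-d')}K.$$
Sum Lemma 2(ii) at the point $\bar z$ and use $t_k\ge1$. This gives
$$2D(D-d')\le D^2-\|q_K-\bar z\|^2\le2Dd.$$
Thus $D\le d+d'=2d/(1-\sigma)$. □

**Lemma 4.** *Under (A1) and (A2), every block contains a step with $\|v\|\le10D/(cK)$.*

**Proof.** Suppose not. By Lemma 2(i), every step of Step 2 has $\|g\|>5tD/(cK)$. Put
$$\bar z_i=J_{1/\alpha_i}u_i,\qquad \bar v_i=\alpha_i(u_i-\bar z_i)\in M\bar z_i.$$
We prove by induction that, for $0\le i\le m$,
$$\|p_i-\bar z_i\|\le4^{-i}D,\qquad\|\bar v_i\|\le(2-2^{-i})D/K. \tag{6}$$
This holds for $i=0$.

Assume (6) for some $i\le m$. Apply Lemma 2(iii) to a step made with parameter $\alpha_i$, taking $\bar w=\bar y=\bar z_i$, $\bar v=\bar v_i$ and $r=2tD/K$. Since $x-\bar x=(1+\alpha_it)(z^+-\bar z_i)$, we obtain
$$(1+\alpha_i)^2\|z^+-\bar z_i\|^2<\|z-\bar z_i\|^2-D^2/K^2. \tag{7}$$
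As $(1+\alpha_i)^{2/\alpha_i}\ge4$, it follows that $\|p_{i+1}-\bar z_i\|\le4^{-i-1}D$.

Let $i<m$. The point $\bar z_i$ is the zero of $M_i=M+\alpha_i(I-u_i)$, and $M_{i+1}=M_i+\alpha_i(I-p_{i+1})$. Hence $\bar z_{i+1}=(I+M_i/\alpha_i)^{-1}p_{i+1}$. Firm nonexpansiveness gives
$$\|\bar z_{i+1}-\bar z_i\|^2+\|p_{i+1}-\bar z_{i+1}\|^2\le(4^{-i-1}D)^2.$$
Consequently,
$$\|\bar v_{i+1}-\bar v_i\|=\alpha_i\|(p_{i+1}-\bar z_{i+1})+(\bar z_i-\bar z_{i+1})\|\le2^{-i-1}D/K.$$
This proves (6) for $i+1$.

Finally, $\|p_m-\bar z_m\|\le D/K^2\le D/K$. The right side of (7) is therefore nonpositive at the first step with parameter $\alpha_m$, which is a contradiction. □

**Theorem 1.** *Assume (A1) and (A2). Use Algorithm 1 if $N\ge5$, and plain steps if $1\le N\le4$. Then, for all $n\ge N$,*
$$\min_{k\le n}\|v_k\|\le\frac{800\,R}{(1-\sigma)^2\sqrt{Nn}}.$$

**Proof.** For plain steps, Lemma 2(ii) gives $2c\sum_k\|g_k\|^2\le R^2$. Together with Lemma 2(i), this settles $N\le4$.

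Let $N\ge5$. In each block $\|q-x^*\|\le\|p-x^*\|$, so
$$\|(p+q)/2-x^*\|^2\le\|p-x^*\|^2-d^2/4.$$
Hence the sum of $d^2$ over all blocks is at most $4R^2$. The first $n$ steps contain at least $\lfloor n/(5K)\rfloor\ge n/(10K)$ complete blocks, and one of them has $d\le2R\sqrt{10K/n}$. By Lemmas 3 and 4, that block contains a step with
$$\|v\|\le\frac{40\sqrt{10}\,R}{c(1-\sigma)\sqrt{Kn}}.$$
The result follows from $K>N/10$ and $c\ge(1-\sigma)/2$. □

### 3.2. Acceleration above the Threshold

Formula (4) cannot keep an anchor indefinitely. It can, however, renew an anchor by making a step from it just before it is forgotten. Between two renewals there is room for $N$ steps of a second sequence. The anchor then advances by a stepsize of at most $\Gamma$, while the second sequence advances by a total of at least $N$. When $N>\Gamma$, this difference reduces the residual.

For $1\le\Gamma<N$, put
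$$\Delta=\frac12\Big(1-\frac\Gamma N\Big),\qquad\kappa=1-\Delta,\qquad\Lambda=\frac{240N^3}{c^2\Delta},\qquad\delta=\frac1{2\Lambda}. \tag{8}$$

---

**Algorithm 2** Two-speed inertial method ($N\ge2$)

**Initialization:** Choose $\beta>1$. Set $p_0=x_1$ and $j=0$.

**Iterative steps:** Stage $j$ uses $K=K_j=\lfloor\beta^j\rfloor$ and $l^*=N(K+1)-1$.

**Step 1.** Make $K$ plain steps from $p_j$. Let $u_0=z_0$ be the last output.

**Step 2.** For $l=1,\dots,l^*$, do the following in order.

(a) Make a *main step* from $z_{l-1}$, with output $q_l$ and stepsize $s_l$.

(b) If $l=kN$ for an integer $k$, make an *anchor step* from $u_{k-1}$, with output $u_k$.

(c) Set
$$z_l=\frac{Kq_l+s_lu_{\lfloor l/N\rfloor}}{K+s_l}.$$

**Step 3.** Set $p_{j+1}=z_{l^*}$, increase $j$ by one, and return to Step 1.

---

When the anchor step from $u_{k-1}$ begins, exactly $N$ outputs have followed $u_{k-1}$. Each $z_l$ is used at once and combines two of the last $N+1$ outputs. Hence Algorithm 2 is a convex $N$-step rule. Stage $j$ has $2K_j+l^*\le3NK_j$ steps.

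We compare a given run with a *reference run*, marked by bars, which is used only in the proof. It begins at a chosen plain step, from the same point as the given run, and it uses the same stepsizes from then on. Its plain steps and anchor steps are exact. For a main step, write $\bar u=\bar u_{\lfloor l/N\rfloor}$ and $\tau=Ks_l/(K+s_l)$, and define
$$\zeta=\frac{K\bar z_{l-1}+s_l\bar u}{K+s_l},\qquad \bar z_l=J_\tau\zeta,\qquad\bar v_l=\frac{\zeta-\bar z_l}{\tau},\qquad\bar q_l=\bar z_{l-1}-s_l\bar v_l.$$
Then $\bar v_l\in M\bar z_l$, and direct substitution gives
$$\bar z_l=\frac{K\bar q_l+s_l\bar u}{K+s_l}=\bar z_{l-1}-s_l\phi_l,\qquad\text{where }\ \phi_l=\bar v_l+\frac{\bar z_l-\bar u}K. \tag{9}$$
The two runs therefore form their convex combinations with the same weights. In Lemma 2(iii), a reference main step corresponds to $(\bar w,\bar y,\bar x)=(\bar z_{l-1},\bar z_l,\bar q_l)$. All points $\bar z_l$ and $\bar u_k$ lie within distance $R$ of $x^*$, because they are obtained by resolvents and convex combinations.

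**Lemma 5.** *Assume (A1), (A2) and $\Gamma<N$. Suppose that $|M\bar u_0|\le\rho$ in a stage of the reference run. Then its main and anchor steps satisfy the hypothesis of Lemma 2(iii) with $r=N(\rho+2R/K)$, and*
$$|M\bar z_{l^*}|\le\kappa\rho+2R/K.$$

**Proof.** By Lemma 1, $\|\bar u_k-\bar u_{k-1}\|\le\min\{\Gamma\rho,2R\}$. This settles the anchor steps.

Choose $\phi_0=\bar v_0\in M\bar z_0$ with $\|\phi_0\|\le\rho$, and put $h_l=\bar u_{\lfloor l/N\rfloor}-\bar u_{\lfloor(l-1)/N\rfloor}$. By (9),
$$(1+s_l/K)\phi_l=\phi_{l-1}+(\bar v_l-\bar v_{l-1})-h_l/K.$$
Monotonicity and (9) give $\langle\bar v_l-\bar v_{l-1},\phi_l\rangle\le0$. Taking the inner product with $\phi_l$ and using $s_l\ge1$, we get
$$(1+1/K)\|\phi_l\|\le\|\phi_{l-1}\|+\|h_l\|/K. \tag{10}$$

Here $h_l=0$ unless $N$ divides $l$. Since $(1+1/K)^N\ge1+N/K$, the numbers $f_k=\|\phi_{(k+1)N-1}\|$ satisfy
$$f_0\le\rho,\qquad(1+N/K)f_k\le f_{k-1}+\Gamma\rho/K\quad(1\le k\le K).$$
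Therefore
$$f_k\le\frac\Gamma N\rho+\Big(1-\frac\Gamma N\Big)\Big(1+\frac NK\Big)^{-k}\rho.$$
In particular, $f_k\le\rho$ and $f_K\le\kappa\rho$. By (10), $\|\phi_l\|\le\rho+2R/K$ for every $l$.

The claim about main steps now follows from
$$\bar z_{l-1}-\bar z_l=s_l\phi_l,\qquad\bar q_l-\bar z_l=s_l(\bar z_l-\bar u)/K.$$
Finally, $\|\bar v_{l^*}\|\le f_K+2R/K$. □

**Theorem 2.** *Assume (A1), (A2) and $\Gamma<N$. Use Algorithm 2 with $\beta=1+\delta$, where $\delta$ is given by (8). There is a constant $C$, depending only on $\sigma$, $\Gamma$ and $N$, such that*
$$\min_{k\le n}\|v_k\|\le CR/n\qquad\text{for all } n\ge1.$$

**Proof.** A finite run can be continued by exact steps, so we take the run to be infinite. Let $E_j$ be the sum of $\|g\|^2$ over the plain steps of stage $j$, and let $S_j=\sum_{i\ge j}E_i$. We shall use
$$\beta^i/2\le K_i\le\beta^i,\qquad\beta\le5/4,\qquad\kappa\beta\le1-\Delta/2.$$

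Fix $j$. Start a reference run at the plain step of stage $j$ with the smallest $\|g\|$. For $i\ge j$, define
$$\rho_j=2\sqrt{E_j/K_j},\qquad\rho_{i+1}=\kappa\rho_i+4R\beta^{-i},\qquad r_i=N(\rho_i+4R\beta^{-i}).$$
By Lemma 2(i), the first reference step has length at most $\rho_j$, so its output $\bar x$ satisfies $|M\bar x|\le\rho_j$. Lemmas 1 and 5 then show, by induction on $i$, that $|M\bar u_0|\le\rho_i$ in stage $i$. They also show that every reference step of stage $i$ satisfies the hypothesis of Lemma 2(iii) with $r=r_i$.

We next follow the squared distance between the runs, which is initially zero. A plain step of stage $i$ increases it by at most $-c\|g\|^2+5r_i^2/c$. During Step 2, consider the largest squared distance between corresponding outputs, from $u_0$ onward. Both runs use the same convex weights, so each step increases this maximum by at most $5r_i^2/c$. With $e_i=\|p_i-\bar p_i\|^2$, we obtain
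$$e_{j+1}\le\frac{15N}cK_jr_j^2,\qquad e_{i+1}\le e_i-cE_i+\frac{15N}cK_ir_i^2\quad(i>j).$$
Summing these inequalities gives
$$S_{j+1}\le\frac{15N}{c^2}\sum_{i\ge j}K_ir_i^2. \tag{11}$$

The recursion for $\rho_i$ yields $\rho_i\le\kappa^{i-j}\rho_j+10R\beta^{-i}/\Delta$. Since $\Delta\le1/2$, it follows that
$$r_i\le N\big(\kappa^{i-j}\rho_j+12R\beta^{-i}/\Delta\big).$$
Using $\beta\kappa^2\le\kappa$ and $\beta^j\rho_j^2\le8E_j$, we find
$$\sum_{i\ge j}K_ir_i^2\le2N^2\Big(\frac{\beta^j\rho_j^2}\Delta+\frac{144R^2\beta^{1-j}}{\Delta^2\delta}\Big)\le\frac{16N^2}\Delta\big(E_j+P\beta^{-j}\big),$$
where $P=23R^2/(\Delta\delta)$. Thus (11) becomes
$$S_{j+1}\le\Lambda(E_j+P\beta^{-j})\qquad(j\ge0). \tag{12}$$

In particular, every $S_j$ is finite. We now use the hole-filling device of Widman [27]. Substituting $E_j=S_j-S_{j+1}$ in (12) gives
$$\beta^{j+1}S_{j+1}\le\frac{\beta\Lambda}{\Lambda+1}(\beta^jS_j+P)=\frac{2\Lambda+1}{2\Lambda+2}(\beta^jS_j+P).$$
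By Lemma 2(ii), $E_0\le R^2/(2c)\le P$, so (12) gives $S_0\le(2\Lambda+1)P$. By induction, $\beta^jS_j\le(2\Lambda+1)P$ for all $j$. Hence stage $j$ contains a plain step with
$$\|v\|\le2\sqrt{E_j/K_j}\le\sqrt{8(2\Lambda+1)P}\;\beta^{-j}. \tag{13}$$

If $j$ is the last stage completed within $n$ steps, then $n\le3N\beta^{j+2}/\delta$, and (13) proves the claim. If no stage is complete, then $n\le3N$, and (13) with $j=0$ bounds $\|v_1\|$. □

### 3.3. Lower Bounds and the Threshold

As in [6], the difficult operator is a generator of plane rotations. Probabilistic representations of averaging schemes have been used before, for example in [28]. The point here is to choose the stepsizes so that no remembered iterate falls far behind the others.

**Theorem 3.** *Let $n,N\ge1$, and let a convex $N$-step rule be given. There are a maximally monotone linear operator on $\mathbb R^2$, a starting point at distance $1$ from its zero, and a run of this rule with exact steps and stepsizes in $[1,\Gamma]$, such that*
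$$\min_{k\le n}\|v_k\|\ge\begin{cases}\dfrac1{5\sqrt{Nn}},&\Gamma\ge N,\\[2mm]\dfrac1{3n},&\Gamma<N.\end{cases}$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Take $Mx=-\mathrm i\omega x$ with $\omega>0$, and $x_1=1$. Exact steps satisfy
$$x_{k+1}=\frac{w_k}{1-\mathrm i\omega t_k},\qquad\|v_k\|=\omega|x_{k+1}|.$$

Define probability measures $\nu_k$ as follows. For $k\le1$, let $\nu_k$ be the unit mass at $0$. Let the law of $T_k$ be the mixture of $\nu_{k-N},\dots,\nu_k$ with the weights that define $w_k$. Let $\nu_{k+1}$ be the law of $T_k+t_kX$, where $X$ is exponential with mean $1$ and independent of $T_k$. Since $\mathbb Ee^{\mathrm i\omega tX}=(1-\mathrm i\omega t)^{-1}$, induction gives $x_k=\int e^{\mathrm i\omega s}\,d\nu_k(s)$. Hence, for every real $h$,
$$|x_k|\ge\int\cos(\omega(s-h))\,d\nu_k(s)\ge1-\frac{\omega^2}2\int(s-h)^2\,d\nu_k(s). \tag{14}$$

*Case $\Gamma<N$.* Take $\omega=1/(\sqrt2\,n)$ and $t_k=1$. Since $\mathbb EX^2=2$, Minkowski's inequality gives $\int s^2d\nu_{k+1}\le2k^2$ by induction. By (14), $|x_{k+1}|\ge1/2$ for $k\le n$, so $\|v_k\|\ge\omega/2\ge1/(3n)$.

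*Case $\Gamma\ge N$.* Take $\omega=(5Nn)^{-1/2}$. Introduce a clock with $h_k=0$ for $k\le1$. After the rule has chosen $w_k$, put $\ell_k=h_k-\mathbb ET_k$ and set
$$(t_k,h_{k+1})=\begin{cases}(1,\ h_k+1),&\ell_k<1,\\(\min\{\ell_k,N\},\ h_k),&\ell_k\ge1.\end{cases}$$
All these stepsizes lie in $[1,N]$.

Let $m_j$ be the mean of $\nu_j$. We claim that $0\le h_j-m_j\le1$ for all $j$. Suppose this holds for $j\le k$. The clock advances by $0$ or $1$ in each step, so
$$0\le h_k-m_j\le N+1\qquad(k-N\le j\le k). \tag{15}$$
Thus $0\le\ell_k\le N+1$. The difference $h_{k+1}-m_{k+1}$ equals $\ell_k$ if $\ell_k<1$, and $\ell_k-\min\{\ell_k,N\}$ otherwise. In both cases it lies in $[0,1]$, which proves the claim.

Now put
$$Q_k=\max_{k-N\le j\le k}\int(s-h_k)^2\,d\nu_j(s).$$
Then $Q_1=0$ and $\mathbb E(T_k-h_k)^2\le Q_k$. If $\ell_k\ge1$, the clock does not move, and
$$\mathbb E(T_k+t_kX-h_k)^2=\mathbb E(T_k-h_k)^2+2t_k(t_k-\ell_k)\le Q_k.$$
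So $Q_{k+1}\le Q_k$ in this case. If $\ell_k<1$, then
$$\mathbb E(T_k+X-h_k-1)^2=\mathbb E(T_k-h_k)^2+1\le Q_k+1.$$
For the older measures, (15) gives
$$\int(s-h_k-1)^2d\nu_j=\int(s-h_k)^2d\nu_j+2(h_k-m_j)+1\le Q_k+2N+3.$$
Consequently $Q_{k+1}\le(2N+3)k\le5Nk$. By (14), $|x_{k+1}|\ge1/2$ for $k\le n$. Hence $\|v_k\|\ge\omega/2\ge1/(5\sqrt{Nn})$. □

We can now state the main result in the original units. Let
$$\mathcal R_n=\inf\ \sup\ \min_{k\le n}\|v_k\|.$$
The infimum is over convex $N$-step rules. The supremum is over all maximally monotone operators on Hilbert spaces, all starting points within distance $R$ of a zero, and all runs of the rule made of $\sigma$-steps with stepsizes between $a$ and $b$.

**Theorem 4.** *Let $N\ge1$, $\sigma\in[0,1)$ and $0<a\le b\le\infty$, with $a$ finite.*

(i) *If $N\le b/a$, then for all $n\ge N$,*
$$\frac{R}{5a\sqrt{Nn}}\le\mathcal R_n\le\frac{800\,R}{(1-\sigma)^2a\sqrt{Nn}}.$$

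(ii) *If $N>b/a$, there is a constant $C$, depending only on $\sigma$ and $b/a$, such that for all $n\ge1$,*
$$\frac R{3an}\le\mathcal R_n\le\frac{CR}{an}.$$

**Proof.** After rescaling, the lower bounds follow from Theorem 3 and the upper bound in (i) follows from Theorem 1. For (ii), apply Theorem 2 with $\lfloor b/a\rfloor+1\le N$ inertial steps. □

**Remark 1.** *The algorithms use neither $R$ nor $n$. The lower bounds hold even for rules that know $n$ and the operator.*

The next result treats the small coefficients customary in inertial methods, such as $\theta_{i,k}\le0.1$ with $N\le3$ in the experiments of [12].

**Proposition 1.** *Let $n\ge1$, and let a rule, not necessarily convex, satisfy $\sum_{i=1}^N|\theta_{i,k}|\le\theta<1$ for all $k$. There is a problem with $R=1$ on which exact steps of size $1$ give*
$$\min_{k\le n}\|v_k\|\ge\frac{(1-\theta)^{3/2}}{6\sqrt{Nn}}.$$

**Proof.** Put $D=\sqrt{(1-\theta)/(4Nn)}$, and take $Mx=-\mathrm i\omega x$ with $\omega=(1-\theta)D/2$ and $x_1=1$. The differences $d_k=x_k-x_{k-1}$ vanish for $k\le1$ and satisfy
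$$d_{k+1}=\sum_{i=1}^N\theta_{i,k}d_{k-i+1}+\mathrm i\omega x_{k+1}.$$
We show by induction that, for $1\le k\le n+1$,
$$|d_k|\le D,\qquad|\langle d_k,x_k\rangle|\le\frac{\theta ND^2}{1-\theta},\qquad\big||x_k|^2-1\big|\le\frac{k-1}{2n}.$$
Assume these bounds up to some $k\le n$. Then $|x_{k+1}|\le|w_k|\le|x_k|+D\le2$, so $|d_{k+1}|\le\theta D+2\omega=D$. Since $\mathrm ix_{k+1}\perp x_{k+1}$ and $|x_{k+1}-x_{k-i+1}|\le ND$,
$$|\langle d_{k+1},x_{k+1}\rangle|\le\theta\Big(\frac{\theta ND^2}{1-\theta}+ND^2\Big)=\frac{\theta ND^2}{1-\theta}.$$
Finally, $|x_{k+1}|^2-|x_k|^2=2\langle d_{k+1},x_{k+1}\rangle-|d_{k+1}|^2$ has absolute value at most $2ND^2/(1-\theta)=1/(2n)$. This completes the induction, and $\|v_k\|\ge\omega/\sqrt2$ follows. □

## 4. Examples

We give three applications of Algorithm 2.

**Example 1** (splitting methods). Let $M=A+B$ have a zero, with $A$ maximally monotone and $B:H\to H$ monotone and $L$-Lipschitz. Let $0<\lambda L\le\mu<1$.

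Tseng's step (2) is a $\mu$-step with stepsize $\lambda$. By Theorem 2, two inertial steps make its smallest residual $O(R/(\lambda n))$.

The proximal contraction step uses the same $y$ and a parameter $\varrho\in(0,2)$. It sets
$$h=g-\lambda(Bw-By),\qquad\vartheta=\langle g,h\rangle/\|h\|^2,\qquad x=w-\varrho\vartheta h,$$
with $\vartheta=1$ if $h=0$. Here $v=h/\lambda\in My$ and $t=\varrho\vartheta\lambda$. Since $\|g-\vartheta h\|\le\|g-h\|\le\mu\|g\|$, we have
$$\|x-y\|^2=\|g\|^2-\varrho(2-\varrho)\|\vartheta h\|^2\le\big(1-\varrho(2-\varrho)(1-\mu^2)\big)\|g\|^2.$$
So (3) holds with a fixed $\sigma<1$.

To bound the stepsize, note that $\|h\|\ge(1-\mu)\|g\|$ gives $\vartheta\le1/(1-\mu)$. Also $s=\langle g,g-h\rangle\ge0$ by monotonicity of $B$, so
$$\|h\|^2\le(1+\mu^2)\|g\|^2-2s\le(1+\mu^2)\langle g,h\rangle.$$
Hence $\vartheta\ge1/(1+\mu^2)$, and Theorem 2 gives the rate $O(1/n)$ whenever
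$$N>\frac{1+\mu^2}{1-\mu}.$$
In particular, $N=2$ suffices for $\mu<\sqrt2-1$. We do not claim that this condition is necessary for this particular method, since Theorem 3 concerns the whole class (3).

**Example 2** (nonexpansive mappings). When every step applies one nonexpansive mapping, the same rule controls the last iterate, in any normed space. Let $T$ be a nonexpansive self-mapping of a convex set, with a fixed point within distance $R$ of $x_1$. Run Algorithm 2 with $N=2$, $\beta=5/4$, $s_l=1$ and steps $x_{n+1}=Tw_n$. Then
$$\|x_{n+1}-Tx_{n+1}\|\le\|w_n-Tw_n\|\le350R/n.$$

**Proof.** We estimate successive differences, as in [14]. In stage $j$, put $\rho_j=\|p_j-Tp_j\|$, $\eta=1/(K+1)\le\beta^{-j}$ and $d_l=\|z_l-z_{l-1}\|$. Plain steps and anchor steps have length at most $\rho_j$. Thus $d_1\le\rho_j$, and
$$d_{2k}\le(1-\eta)d_{2k-1}+\eta\rho_j,\qquad d_{2k+1}\le(1-\eta)d_{2k}.$$
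It follows that $d_l\le\rho_j$ and
$$d_{2k+1}-\rho_j/2\le(1-\eta)^2(d_{2k-1}-\rho_j/2).$$
Since $(1-\eta)^K\le1/2$, we get $d_{2K+1}\le5\rho_j/8$.

Moreover, $\|z_l-Tz_l\|\le\|z_l-Tz_{l-1}\|+d_l\le2R\eta+d_l$. Therefore $\rho_{j+1}\le\frac58\rho_j+2R\beta^{-j}$. As $\rho_0\le2R$, induction gives $\rho_j\le12R\beta^{-j}$. Every step of stage $j$ thus has length at most $14R\beta^{-j}$, and its index satisfies $n\le5\sum_{i\le j}\beta^i\le25\beta^j$. □

**Example 3** (the variational inclusion and null point problem). Take the assumptions of [12]. The operator $A$ is maximally monotone, $B$ is monotone and Lipschitz, $G$ is inverse strongly monotone, and $F$ is $\xi$-strongly monotone and Lipschitz. The set $\Omega=(A+B)^{-1}(0)\cap G^{-1}(0)$ is nonempty. We seek the unique $x^\S\in\Omega$ with
$$\langle Fx^\S,x-x^\S\rangle\ge0\qquad\text{for all } x\in\Omega. \tag{16}$$

Put $M=A+B+G$. If $0\in Mx$, monotonicity of $A+B$ gives $\langle Gx,x-x^\S\rangle\le0$, so $Gx=0$. Hence $M^{-1}(0)=\Omega$.

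Choose $0<\mu<\sigma<1$ and $\lambda_1>0$. Put $\varepsilon_m=1/(m2^m)$ and $B_m=B+G+\varepsilon_mF$. For $m=1,2,\dots$, restart Algorithm 2 at the latest iterate and run it for $2^m$ steps, with $N=2$ and with $\beta=1+\delta$ computed from (8) for $\Gamma=3/2$. Use Tseng steps for $A+B_m$, with
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|B_mw_n-B_my_n\|}\Big\},$$
where a quotient with zero denominator is $+\infty$. In each run, measure stepsizes in units of two thirds of its first stepsize. No constant of $B$, $G$ or $F$ is needed. Then
$$x_n\to x^\S\ \text{ strongly},\qquad\min_{k\le n}|My_k|=o(1/n).$$

**Proof.** The operators $B_m$ have a common Lipschitz constant, so $\lambda_n$ decreases to some $\lambda>0$. Also $\|x_{n+1}-y_n\|\le\mu(\lambda_n/\lambda_{n+1})\|w_n-y_n\|$. For large $m$, run $m$ therefore satisfies (A2) for $M+\varepsilon_mF$, in the stated units.

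Write $p=x^\S$ and fix $\eta>0$. Consider any $\sigma$-step for $M+\varepsilon_mF$ with $t\in[\lambda,\lambda_1]$. We claim that there is a constant $C_\eta$ such that, for all large $m$,
$$\langle Fp,p-y\rangle\le\tfrac\xi2\|y-p\|^2+\eta+C_\eta\|g\|^2. \tag{17}$$
This is clear outside the ball $\|y-p\|\le2\|Fp\|/\xi$. On that ball, weak compactness, Lemma 1 and (16) provide $\eta'>0$ such that $|My|\le\eta'$ implies $\langle Fp,p-y\rangle\le\eta$. If instead $|My|>\eta'$, then
$$|My|\le2\|g\|/\lambda+\varepsilon_m\|Fy\|$$
forces $\|g\|\ge\lambda\eta'/4$ for large $m$. The left side of (17) is bounded on the ball, so the claim follows.

By Lemma 2(ii), strong monotonicity of $F$ and (17), for large $m$,
$$\begin{aligned}\|x-p\|^2&\le\|w-p\|^2-c\|g\|^2-t\varepsilon_m\xi\|y-p\|^2+2t\varepsilon_m\eta\\&\le(1-t\varepsilon_m\xi/2)\|w-p\|^2+2t\varepsilon_m\eta.\end{aligned}$$
Thus the convex function $\psi(x)=\max\{\|x-p\|^2-4\eta/\xi,0\}$ satisfies
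$$\psi(x)\le(1-\lambda\varepsilon_m\xi/2)\,\psi(w). \tag{18}$$
The maximum of $\psi$ over the last three iterates is eventually nonincreasing. It shrinks by the factor in (18) every three steps of run $m$. Since $\sum_m2^m\varepsilon_m=\infty$, it tends to zero. As $\eta$ was arbitrary, $x_n\to p$.

Let $p_m$ be the zero of $M+\varepsilon_mF$. Applying (18) to the step $w=x=y=p_m$ gives $\psi(p_m)=0$ for large $m$. Hence $p_m\to p$, and the distance from the start of run $m$ to $p_m$ tends to zero. By Theorem 2, that run contains a step with $\|v\|=o(2^{-m})$. The points $y_n$ are bounded by Lemma 2(i), so this step satisfies
$$|My|\le\|v\|+\varepsilon_m\|Fy\|=o(2^{-m}).$$
The first $m$ runs have $2^{m+1}-2$ steps in total, which gives the stated rate. □

## 5. Conclusions

For inexact proximal methods with stepsizes in $[a,b]$, convex $N$-step inertia has two regimes. For small $\epsilon$, the worst-case number of steps needed to reach residual $\epsilon$ has order $R^2/(Na^2\epsilon^2)$ when $N\le b/a$, and order $R/(a\epsilon)$ when $N>b/a$. The least number of inertial steps that changes the exponent is therefore exactly $\lfloor b/a\rfloor+1$, whatever the tolerance $\sigma<1$.

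The constants have not been optimized. Those of Theorem 2 are large, and we make no claim about numerical efficiency. We leave open the behavior of the best constant as $b/a$ increases to $N$. We also leave open where the threshold lies, if there is one, for arbitrary real inertial coefficients.
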